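\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\wordle}{\textsf{Wordle}}
\newcommand{\awordle}{\textsf{Automaton Wordle}}
\newcommand{\csp}{\textsf{Treedepth CSP}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\xslp}{\mathrm{XSLP}}
\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\Wc}[1]{\mathrm{W}[#1]}
\newcommand{\Sig}[1]{\Sigma^{\mathrm p}_{#1}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Wordle Parameterized by Alphabet Size\\ is XSLP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wordle, a player has $\ell$ guesses to find a secret word in a dictionary of $N$ words of length $k$ over $\sigma$ letters. Lokshtanov and Subercaseaux proved that deciding whether she can force a win is NP-hard, and W[2]-hard parameterized by $\ell$. They asked whether it is fixed-parameter tractable in $\sigma$. We determine its complexity under both parameters: it is complete for XSLP, the class defined by Binary CSP parameterized by treedepth. In particular, it is W[$t$]-hard for every $t$. Hardness holds for $\ell=\sigma-1$, although $\sigma$ guesses always suffice. For fixed $\sigma\ge4$, we show that the best exponent of $N$ lies between $\sigma-2$ and $\sigma-1$, assuming the Strong Exponential Time Hypothesis. Finally, if one deterministic automaton describes both the possible secrets and the allowed guesses, the problem is PSPACE-complete in general and $\Sig{2\sigma-5}$-complete for each fixed $\sigma\ge3$.
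\end{abstract}

\section{Intro}

\emph{Wordle} is a word puzzle by Josh Wardle in which a hidden word must be deduced from colored hints. Like its relatives Mastermind and Hangman~\cite{SZ,BS}, it is computationally hard. Lokshtanov and Subercaseaux~\cite{LS} proved that deciding whether the player can force a win is $\np$-hard, even for words of length five, and $\Wc2$-hard parameterized by the number of guesses. Rosenbaum~\cite{R} independently proved $\np$-hardness, and also established membership in $\np$.

The alphabets in these reductions grow with the instance being encoded, and for each fixed alphabet the problem takes polynomial time~\cite{LS}. The second open problem of~\cite{LS} asks whether it is fixed-parameter tractable in the size of the alphabet. We show that under this parameter it is hard for every level of the W-hierarchy, and we identify a class for which it is complete. This strengthens the $\Wc2$-hardness theorem in both the class and the parameter.

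The same construction settles the third open problem of~\cite{LS}, on dictionaries given by automata. Rosenbaum~\cite[Remark 4.3]{R} showed that the problem remains in $\np$ if the allowed guesses are given by an automaton while the possible secrets are listed explicitly. We treat the case in which the automaton describes the secrets as well.

The rules are as follows. A nonempty \emph{dictionary} $D\subseteq\Sigma^k$ is known to the player, called the \emph{guesser}. We write $N=|D|$ and $\sigma=|\Sigma|$. A secret $w\in D$ is chosen, and the guesser submits words of $D$ until she submits $w$. Any word of $D$ may be submitted at any time. A guess $p$ receives a \emph{marking} $\mu(p,w)$. First, each position $i$ with $p[i]=w[i]$ becomes green. Then, for each letter $a$, the remaining occurrences of $a$ in $p$ become yellow from left to right, until $\min(|p|_a,|w|_a)$ occurrences are green or yellow. Here $|p|_a$ counts the occurrences of $a$ in $p$. All other positions are gray. For example, against the secret \texttt{ERASE}, the guess \texttt{GEESE} is marked gray, yellow, gray, green, green.

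\section{Complexity Results}

Let $W(D)$ be the least number of guesses with which some strategy wins against every secret in $D$. We study the decision problem of~\cite{LS}.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & \wordle\\
{\small INPUT}: & A dictionary $D\subseteq\Sigma^k$, as a list, and an integer $\ell\ge1$.\\
{\small OUTPUT}: & \textbf{Yes} if $W(D)\le\ell$, and \textbf{No} otherwise.
\end{tabular}}
\end{center}

In the variant \awordle, the list is replaced by a deterministic finite automaton over $\Sigma$ and a length $k$ in unary. The dictionary consists of the accepted words of length $k$.

A word is \emph{feasible} if, as the secret, it would have produced all the markings seen so far. We use two basic facts.
\begin{enumerate}
\item[(F1)] $W(D)\le\sigma$ for every dictionary $D$~\cite[Lemma 3]{LS}.
\item[(F2)] If two distinct words are feasible after $r$ guesses of a strategy, then that strategy needs at least $r+2$ guesses on one of them. Indeed, neither has been guessed, and the next guess misses at least one.
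\end{enumerate}

We also need a class introduced by Bodlaender, Groenland and Pilipczuk~\cite{BGP}. A \emph{binary CSP} consists of variables with listed finite domains, and constraints that list the allowed pairs of values for certain pairs of variables. An \emph{elimination forest} is a rooted forest on the variables such that, whenever two variables share a constraint, one is an ancestor of the other. Its \emph{depth} is the largest number of nodes on a path from a root to a leaf. In \csp\ we are given a binary CSP with an elimination forest, the parameter is the depth, and the question is whether the CSP is satisfiable.

The class $\xslp$ consists of the problems that reduce to \csp\ by \emph{parameterized logspace reductions}. These are parameterized reductions that use space $f(h)+O(\log n)$ on inputs of size $n$ and parameter $h$, for a computable $f$. It is shown in~\cite{BGP} that, for each fixed $j\ge1$, Binary CSP is $\Wc{2j+1}$-complete parameterized by the size of a set of variables whose deletion leaves treedepth at most $j$. Hence every $\xslp$-hard problem is $\Wc t$-hard for all $t$.

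Our results are the following.

\begin{theorem}\label{thm:1}
\wordle\ is $\xslp$-complete parameterized by $\sigma$, and also parameterized by $\ell$. In particular, it is $\Wc t$-hard for every $t$ under either parameter. Hardness holds even on instances with $\ell=\sigma-1$.
\end{theorem}

\begin{theorem}\label{thm:2}
Fix $\sigma\ge4$. \wordle\ over $\sigma$ letters can be solved in time $N^{\sigma-1}\operatorname{poly}(k)$. Assuming the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $N^{\sigma-2-\varepsilon}\operatorname{poly}(k)$ for any $\varepsilon>0$.
\end{theorem}

\begin{theorem}\label{thm:3}
\awordle\ is $\pspace$-complete. Over a fixed alphabet of size $\sigma$, it is in $\mathrm P$ if $\sigma\le2$, and $\Sig{2\sigma-5}$-complete if $\sigma\ge3$.
\end{theorem}

By Theorem~\ref{thm:1}, under either parameter \wordle\ belongs to no level of the W-hierarchy unless the hierarchy collapses. By (F1), the alphabet in that theorem is the smallest for which $\ell$ guesses can fail. The word length is unrestricted in all three theorems, as it must be, since $N\le\sigma^k$.

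We begin the proof of Theorem~\ref{thm:1} by making yellow marks uninformative. Define $G(D)$ in the same way as $W(D)$, but for the game in which the guesser is told only which positions are green. Fact (F2) holds in this game too.

\begin{lemma}\label{lem:green}
Identify $\Sigma$ with $\mathbb Z_\sigma$. Obtain $\widehat D$ from $D$ by replacing each letter $a$ of each word with the block $a,a+1,\dots,a+\sigma-1$. Then $W(\widehat D)=G(D)$. In particular, $G(D)\le\sigma$.
\end{lemma}

\begin{proof}
Each word of $\widehat D$ contains each letter exactly $k$ times, so no position is ever gray. A block is entirely green if the original letters agree, and entirely yellow otherwise. Thus the two games give the same information. The last assertion follows from (F1).
\end{proof}

Our dictionaries will use a letter $\star$ and $\sigma-1$ \emph{fillers} $0,\dots,\sigma-2$. Each word has $\star$ in some positions, called its \emph{stars}, and one and the same filler in all the others. A special position, the \emph{flag}, is never a star. For such words the following holds.
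\begin{enumerate}
\item[(F3)] If the guess and the secret have different fillers, the green positions are exactly their common stars. If they have the same filler, the flag is green and the green positions determine the secret.
\end{enumerate}
Words of this shape appear in the proof of~\cite[Theorem 1]{LS}, where each element of a set system has a private filler. Here every object will be available with every filler, so that an adversary can postpone choosing one.

We will encode the following \emph{clause game} with $d\ge1$ rounds. It is given by a finite set $L$ of \emph{literals}, a list of \emph{clauses} $C\subseteq L$, and nonempty families $\cX_1,\dots,\cX_d$ and $\cY_1,\dots,\cY_{d-1}$ of subsets of $L$. Two players alternately choose
\[
X_1\in\cX_1,\quad Y_1\in\cY_1,\quad\dots,\quad Y_{d-1}\in\cY_{d-1},\quad X_d\in\cX_d.
\]
\emph{Coverer} chooses the sets $X_i$ and \emph{Spoiler} chooses the sets $Y_i$. Coverer wins if every clause meets some chosen set, and Spoiler wins otherwise. We put $Y_d=\emptyset$. We always add a dummy literal $\lambda_0$ that belongs to every clause and to no move. This does not affect the winner.

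The difficulty is to make the guesser commit to $X_i$ before she learns $Y_i$. We enforce this order with a chain of hidden keys, each needed to read the next. The idea is that of pointer chasing in communication complexity (see~\cite{NW}).

Set $\sigma=d+2$, so that the fillers are $0,\dots,d$. Let $K=\{0,\dots,d\}\times\{0,1\}$ be the set of \emph{keys}, regarded as disjoint from $L$. The first coordinate of a key is its \emph{type}. Fix an initial key $\kappa_1$. Besides the flag, there are two kinds of positions:
\begin{itemize}
\item \emph{clause positions} $(\lambda,C,b)$, for each clause $C$, each $\lambda\in C$ and each $b\in\{0,1\}$;
\item \emph{key positions} $(i,\kappa,z)$, for $1\le i\le d$, $\kappa\in K$ and $z\in K\cup L$. We say that these lie on \emph{level} $i$.
\end{itemize}
The \emph{dictionary of the game} contains two kinds of words.
\begin{itemize}
\item For $1\le i\le d$, $\kappa\in K$ and $X\in\cX_i$, the \emph{probe} $p(i,\kappa,X)$ has filler $0$. Its stars are all the key positions $(i,\kappa,z)$ with these $i$ and $\kappa$, and all the clause positions $(\lambda,C,b)$ with $\lambda\in X$.
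\item There is a \emph{target} for each choice of a clause $C$, a bit $b$, moves $Y_i\in\cY_i$ $(i<d)$ that are all disjoint from $C$, and keys $\kappa_2,\dots,\kappa_{d+1}$. Its filler is the type of $\kappa_{d+1}$. Its stars are
\[
\{(\lambda,C,b):\lambda\in C\}\ \cup\ \bigcup_{i=1}^d\bigl\{(i,\kappa_i,z):z\in\{\kappa_{i+1}\}\cup Y_i\bigr\}.
\]
\end{itemize}
Different choices give different targets. No target is a probe, because of its star $(\lambda_0,C,b)$.

\begin{lemma}\label{lem:game}
Let $D$ be the dictionary of a clause game with $d$ rounds. Then $G(D)\le d+1$ if and only if Coverer has a winning strategy.
\end{lemma}

\begin{proof}
Suppose Coverer has a winning strategy, with first move $X_1$. The guesser starts with $p(1,\kappa_1,X_1)$. If the flag is green, she wins with her second guess by (F3). Otherwise the secret is a target with a nonzero filler. Against this target, the guess $p(i,\kappa_i,X_i)$ reveals $\kappa_{i+1}$ and $Y_i$. For $i<d$ she treats $Y_i$ as Spoiler's move, obtains $X_{i+1}$ from Coverer's strategy, and guesses $p(i+1,\kappa_{i+1},X_{i+1})$.

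After $d$ guesses she knows all the keys and all the sets $Y_i$ of the secret. Its clause $C$ avoids every $Y_i$, and Coverer has won, so some $X_i$ contains a literal $\lambda\in C$. The $i$-th guess was then green at $(\lambda,C,b)$, which revealed $C$ and $b$. She therefore wins with guess $d+1$.

Now suppose Coverer has no winning strategy. The game is finite, so Spoiler has one. We will answer any $d$ guesses so that two targets remain feasible, which suffices by (F2).

Each guess \emph{blocks} some types at the indices $1,\dots,d+1$. A target blocks, at each index $i$, the type of its own $i$-th key. A probe $p(i,\kappa,X)$ blocks the type of $\kappa$ at index $i$, and type $0$ at index $d+1$. A choice for the $i$-th key is \emph{fresh} if its type has not been blocked at index $i$ by any guess so far, including the one being answered. A guess blocks at most one type per index, and there are $d+1$ types. So throughout the first $d$ guesses, each index has at least two fresh keys.

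Let $g$ be the current guess, let $1\le r\le d$, and let $w$ be a target whose keys $\kappa_{r+1},\dots,\kappa_{d+1}$ are fresh. Then:
\begin{enumerate}
\item[(a)] The green positions of $g$ against $w$ are their common stars. This is because $g$ blocks its own filler at index $d+1$.
\item[(b)] No position on a level $i>r$ is green. The stars of $w$ on that level have second coordinate $\kappa_i$, and those of $g$, if any, have a second coordinate of blocked type.
\item[(c)] The position $(r,\kappa_r,\kappa_{r+1})$ is green only if $g$ is a probe $p(r,\kappa_r,X)$. A target with this star would block the type of $\kappa_{r+1}$ at index $r+1$.
\end{enumerate}
The stars of $w$ not covered by (b) and (c) do not depend on $\kappa_{r+1},\dots,\kappa_{d+1}$. Consequently, as these keys range over fresh values, the answer to $g$ depends on none of them, except that it depends on $\kappa_{r+1}$ when $g$ is a probe $p(r,\kappa_r,X)$.

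We answer in two stages. The first lasts as long as the $i$-th guess has the form $p(i,\kappa_i,X_i)$, for $i=1,2,\dots$. For such a guess, let $Y_i$ be Spoiler's winning reply (or $\emptyset$ if $i=d$) and fix a fresh key $\kappa_{i+1}$. Declare green exactly the positions $(i,\kappa_i,z)$ with $z\in\{\kappa_{i+1}\}\cup Y_i$.

Suppose the first stage lasts for $j$ guesses, where $0\le j\le d$. Complete the play of the clause game, with arbitrary moves for Coverer and winning replies for Spoiler. This gives moves $Y_1,\dots,Y_{d-1}$ and a clause $C$ disjoint from all the moves of both players. Fix these moves and this clause. Put $r=j+1$. Call a target a \emph{candidate} if it has these moves and this clause, either bit $b$, the fixed keys $\kappa_1,\dots,\kappa_r$, and fresh keys at all later indices.

Every candidate is feasible. This is trivial for $j=0$. For $j\ge1$, a candidate has a nonzero filler and its clause avoids $X_1,\dots,X_j$, so by (F3) it produces the answers we gave. If $j=d$, the two values of $b$ give two feasible targets, and we are done.

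If $j<d$, the second stage handles the remaining $d-j$ guesses. When the guess has the form $p(r,\kappa_r,X)$, we fix a fresh key $\kappa_{r+1}$ and increase $r$ by one. Otherwise we leave $r$ unchanged. The first guess of this stage does not increase $r$, so we always have
\[
r\le(j+1)+(d-j-1)=d.
\]
In either case the set of candidates can only shrink. By (a)--(c), all remaining candidates give the same answer to the guess, and we give that answer. Thus candidates stay feasible. After $d$ guesses the key $\kappa_{d+1}$ is still not fixed, and two fresh choices for it give two feasible targets.
\end{proof}

We turn to membership in $\xslp$. A winning strategy is a tree of depth at most $\ell$ and of polynomial size~\cite{R}, and we would like a CSP variable for each of its nodes. However, the shape of this tree is unknown, and the complete $N$-ary tree of depth $\ell$ is too large. A related obstacle is handled in~\cite{BGP} with universal trees. We use hashing to read each marking in small pieces, which makes all strategies fit into one small complete tree.

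Assume $N\ge2$ and $\ell\ge2$, as the other cases are trivial, and let $s=\lceil N^{1/\ell}\rceil\ge2$. Number the words of $D$ from $0$ to $N-1$. Let $\rho(p,w)$ be the least number of a word $w'$ with $\mu(p,w')=\mu(p,w)$. For a known $p$, this number carries the same information as the marking. Choose a prime $P$ with $N<P\le2N$, and let $\cH$ be the family of functions
\[
x\longmapsto\bigl((\alpha x+\beta)\bmod P\bigr)\bmod s^2,
\qquad 1\le\alpha<P,\quad 0\le\beta<P.
\]
Carter and Wegman~\cite{CW} showed that any two distinct numbers in $\{0,\dots,P-1\}$ collide under at most a $1/s^2$ fraction of these functions.

\begin{lemma}\label{lem:hash}
For every $E\subseteq D$ and $p\in D$ there is $h\in\cH$ with the following property. In each set $E_y=\{w\in E:h(\rho(p,w))=y\}$, all but at most $|E|/s$ words have the same value of $\rho(p,w)$.
\end{lemma}

\begin{proof}
Call an ordered pair $(w,w')\in E^2$ \emph{bad} if $\rho(p,w)$ and $\rho(p,w')$ are distinct and collide under $h$. By averaging, some $h$ has at most $|E|^2/s^2$ bad pairs. Suppose the most frequent value of $\rho(p,\cdot)$ in $E_y$ occurs $m$ times. Each word of $E_y$ is the first member of at least $|E_y|-m$ bad pairs. Hence
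\[
(|E_y|-m)^2\le|E_y|\,(|E_y|-m)\le|E|^2/s^2.\qedhere
\]
\end{proof}

A \emph{question} is a triple $(j,p,\varphi)$, where $1\le j<\ell$, $p\in D$, and $\varphi$ is either a member of $\cH$ or the indicator function of one number in $\{0,\dots,N-1\}$. Its \emph{answer} on $w$ is $\varphi(\rho(p,w))$.

Let $T$ be the complete $s^2$-ary tree with $4\ell$ edges on each path from the root to a leaf. The children of each internal node are numbered $0,\dots,s^2-1$. A \emph{questionnaire} labels the internal nodes of $T$ with questions and the leaves with words of $D$, subject to two conditions.
\begin{enumerate}
\item[(Q1)] If a node has question $(j,p,\varphi)$ and a child of it has question $(j',p',\varphi')$, then $j'>j$ or $(j',p')=(j,p)$.
\item[(Q2)] For each $w\in D$, starting at the root and following the answers on $w$ leads to a leaf labeled $w$.
\end{enumerate}

\begin{lemma}\label{lem:quest}
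$W(D)\le\ell$ if and only if a questionnaire exists.
\end{lemma}

\begin{proof}
Given a questionnaire, the guesser walks down $T$. She guesses a word $p$ when it first appears in a question, and its marking lets her answer all questions about $p$. By (Q1) she makes at most $\ell-1$ guesses on the way. By (Q2) she then wins by guessing the label of the leaf.

Conversely, fix a strategy that wins within $\ell$ guesses. We label $T$ from the top, in phases of two questions. At the start of a phase, let $E$ be the set of words whose answers lead to the current node. We maintain a counter $j$ such that all words of $E$ give the same markings to the first $j-1$ guesses of the strategy. Initially $E=D$ and $j=1$.

If $|E|\le1$, we stop. We copy the last question to all internal nodes of the current subtree, and label its leaves with the word of $E$, or arbitrarily if $E$ is empty.

If $|E|\ge2$, then $j<\ell$ by (F2). Let $p$ be the $j$-th guess of the strategy, which is the same for all secrets in $E$. Ask $(j,p,h)$, with $h$ from Lemma~\ref{lem:hash}. After answer $y$, ask $(j,p,\varphi)$, where $\varphi$ is the indicator of a most frequent value of $\rho(p,\cdot)$ in $E_y$ (any value if $E_y$ is empty). If the answer is $1$, the remaining words all give $p$ the same marking, and we increase $j$. After any other answer at most $|E|/s$ words remain, and we keep $j$.

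Along any path, at most $\ell-1$ phases increase $j$. Since $s^\ell\ge N$, at most $\ell$ phases do not. So we stop within $4\ell$ questions, and the labeling satisfies (Q1) and (Q2).
\end{proof}

We can now give both reductions.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For hardness, take an instance of \csp\ whose domains are subsets of $\{1,\dots,n\}$. Add unconstrained variables as a common root and as paths below the leaves. We obtain an elimination tree with its root at depth $1$ and all its leaves at depth $d$, where $d$ is the original depth plus one. Write $\delta(v)$ for the depth of $v$.

A \emph{conflict} is a tuple $(u,\alpha,v,\beta)$, with $\alpha,\beta\in\{1,\dots,n\}$, such that a constraint forbids assigning $\alpha$ to $u$ and $\beta$ to $v$. We also count $(u,\alpha,u,\alpha)$ as a conflict if $\alpha$ is outside the domain of $u$.

Define a clause game whose literals are the nodes of the tree and the pairs $(i,\alpha)$ with $1\le i\le d$ and $1\le\alpha\le n$. Its moves are
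\[
\cX_i=\bigl\{\{(i,\alpha)\}:1\le\alpha\le n\bigr\},
\qquad
\cY_i=\bigl\{\{v\}:\delta(v)=i+1\bigr\}.
\]
For each path $\pi$ from the root to a leaf, and each conflict $(u,\alpha,v,\beta)$ with $u,v\in\pi$, create the clause
\[
\{\text{nodes not on }\pi\}\cup\{(\delta(u),\alpha'):\alpha'\ne\alpha\}\cup\{(\delta(v),\beta'):\beta'\ne\beta\}.
\]
A play misses this clause exactly when Spoiler follows $\pi$, and Coverer chooses $\alpha$ in round $\delta(u)$ and $\beta$ in round $\delta(v)$.

If the CSP has a solution, Coverer wins by choosing first the value of the root, and afterwards the value of the node Spoiler has just chosen. Conversely, given a winning strategy for Coverer, assign to each node $v$ the value she chooses in round $\delta(v)$ when Spoiler has followed the path to $v$. The two variables of any conflict lie on a common path $\pi$. If this assignment realized the conflict, Spoiler would win by following $\pi$. So the assignment is a solution.

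Let $D$ be the dictionary of this game. By Lemmas~\ref{lem:green} and~\ref{lem:game}, the CSP is satisfiable if and only if $W(\widehat D)\le d+1$. The dictionary $\widehat D$ uses exactly $d+2$ letters, so $\ell=\sigma-1$ and both parameters are bounded in terms of $d$.

It remains to bound the space. Let $M$ be the size of the CSP instance. For each clause, exactly one sequence of Spoiler's moves avoids it. A target is therefore specified by a leaf, a conflict, a bit and $d$ keys, which take $O(d\log d+\log M)$ bits. Probes and positions have descriptions within the same bound. Each letter can be computed from these descriptions using depth and ancestor tests in the tree, which take logarithmic space. Hence this is a parameterized logspace reduction.

For membership, (F1) lets us replace $\ell$ by $\min(\ell,\sigma)$, so it suffices to treat the parameter $\ell$. We express the existence of a questionnaire as a binary CSP. Each node of $T$ is a variable ranging over its possible labels. Condition (Q1) consists of constraints between parents and children.

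For (Q2), add a variable $x_{z,w}$ for each leaf $z$ and each $w\in D$. Its domain is the set of nodes on the path from the root to $z$. For each node $u$ on that path, impose the following constraint between $x_{z,w}$ and $u$:
\begin{itemize}
\item if $u\ne z$, then $x_{z,w}=u$ is allowed only when the answer on $w$ to the question at $u$ leads off the path;
\item if $u=z$, then $x_{z,w}=u$ is allowed only when $z$ is labeled $w$.
\end{itemize}
The variable $x_{z,w}$ has an allowed value exactly when $w$ does not reach $z$ or $z$ is labeled $w$. By Lemma~\ref{lem:quest}, the CSP is thus satisfiable if and only if $W(D)\le\ell$. Making each $x_{z,w}$ a child of $z$ gives an elimination tree of depth $4\ell+2$.

The tree $T$ has $s^{8\ell}\le(2N^{1/\ell})^{8\ell}=2^{8\ell}N^8$ leaves, so variables and values have descriptions of $O(\ell+\log N)$ bits. The numbers $s$ and $P$ can be found by exhaustive search within this space. Markings can be compared by counting letters, so $\rho$ is computable in logarithmic space. This too is a parameterized logspace reduction.
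\end{proof}

For Theorem~\ref{thm:2} we need neither keys nor alternation. We adapt the \textsf{Set Cover} reduction of~\cite{LS}, including its doubling of the elements, to shared fillers. The resulting game has an exact value.

\begin{lemma}\label{lem:cover}
Let $\cF$ be a family of sets with nonempty union $U$, and let $\tau$ be the least number of its sets that cover $U$. For every $\sigma\ge2$ there is a dictionary $D$ over $\sigma$ letters with
\[
G(D)=\min(\sigma,\tau+1).
\]
It has at most $|\cF|+2\sigma|U|$ words, of length at most $2\sigma|U|$, and can be built in time $|\cF|\operatorname{poly}(\sigma,|U|)$.
\end{lemma}

\begin{proof}
The positions are the flag and the triples $(u,b,a)$, where $u\in U$, $b\in\{0,1\}$ and $a$ is a filler. For each $S\in\cF$, the word $p_S$ has filler $0$ and stars at all triples with $u\in S$. For each triple, the word $w_{u,b,a}$ has filler $a$ and the single star $(u,b,a)$.

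Lemma~\ref{lem:green} gives $G(D)\le\sigma$. To win within $\tau+1$ guesses, play the words $p_S$ of a minimum cover. If the flag is green on the first guess, the secret is known by (F3). Otherwise the secret is some $w_{u,b,a}$ with $a\ne0$. A guess $p_S$ with $u\in S$ is then green exactly at $(u,b,a)$, which identifies it.

For the lower bound, let $r=\min(\sigma-2,\tau-1)$, and report no green position for each of the first $r$ guesses. Since $r<\sigma-1$, some filler $a$ occurs in none of them. The first coordinates of the stars of any one word lie in a single set of $\cF$. Since $r<\tau$, some $u\in U$ is not the first coordinate of any star of these guesses. Both $w_{u,0,a}$ and $w_{u,1,a}$ are then feasible, and (F2) gives $G(D)\ge r+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The upper bound comes from counting the steps of the exhaustive search in~\cite{LS,R}. By (F1), assume $\ell\le\sigma-1$. Given the set of feasible words and a positive number of remaining guesses, accept if the set is a singleton. Otherwise reject if only one guess remains. In all other cases, try every guess, sort the set into classes by marking, and recurse on the classes. For a fixed sequence of at most $\ell-1$ guesses, the classes it produces are disjoint, so producing them takes total time $N\operatorname{poly}(k)$. There are $O(N^{\ell-1})$ such sequences, which gives the bound.

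For the lower bound, recall that SETH implies that CNF-SAT with $n$ variables and $m$ clauses has no algorithm running in time $2^{(1-\eta)n}\operatorname{poly}(n,m)$ for any $\eta>0$. We use the reduction of P\u{a}tra\c{s}cu and Williams~\cite{PW}. Assume that no clause is empty, and split the variables into $c=\sigma-2\ge2$ groups of size at most $\lceil n/c\rceil$. The universe has one element for each clause and one for each group. Each assignment to a group gives a set, consisting of that group's element and the clauses the assignment satisfies. Then $\tau\le c$ if and only if the formula is satisfiable.

Lemmas~\ref{lem:cover} and~\ref{lem:green} give a dictionary with $N=O(2^{n/c}+m)$ and $k=O(m)$, on which $\sigma-1$ guesses suffice exactly when $\tau\le c$. An algorithm running in time $N^{c-\varepsilon}\operatorname{poly}(k)$, where we may assume $\varepsilon<1$, would decide the formula in time $2^{(1-\varepsilon/c)n}\operatorname{poly}(n,m)$, including the construction.
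\end{proof}

The reduction of Lemma~\ref{lem:cover} takes polynomial time and preserves gaps, which has two further consequences.

\begin{corollary}\label{cor:gap}
\wordle\ is $\np$-complete on instances with $\ell=\sigma-1$. Moreover, let $g$ be any computable integer function with $g(\ell)>\ell$. Unless $\fpt=\Wc1$, no fixed-parameter algorithm with parameter $\sigma$ distinguishes $W(D)\le\ell$ from $W(D)=\sigma$ on instances with $\sigma=g(\ell)$.
\end{corollary}

\begin{proof}
Given a \textsf{Set Cover} instance $(\cF,c)$ with $c\le|\cF|$, apply Lemmas~\ref{lem:cover} and~\ref{lem:green} and set $\ell=c+1$. Taking $\sigma=c+2$ proves $\np$-hardness, and membership is due to Rosenbaum~\cite{R}.

For the second statement, take $\sigma=g(c+1)$. The algorithm would distinguish $\tau\le c$ from $\tau>g(c+1)$ in fixed-parameter time with parameter $c$. Karthik C.~S., Laekhanukit and Manurangsi~\cite{KLM} proved that this is impossible for every computable gap unless $\fpt=\Wc1$, already for the special case of \textsf{Dominating Set}.
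\end{proof}

Finally, we return to the clause game. An automaton can describe exponentially many moves for each player, and so each additional letter allows two more blocks of quantifiers.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
We start with the upper bounds. The number of accepted words of length $k$ can be computed in polynomial time. This checks that $D$ is nonempty and settles the case $\ell=1$. Fact (F1) settles $\ell\ge\sigma$. These cases include all instances with $\sigma\le2$.

Otherwise let $d=\ell-1$, so that $1\le d\le\sigma-2$. By (F2), the guesser can win if and only if
\[
\exists p_1\,\forall m_1\cdots\exists p_{d-1}\,\forall m_{d-1}\,\exists p_d\ \Psi,
\]
where the $m_i$ range over markings. The statement $\Psi$ says that all $p_i$ belong to $D$, and that there are no distinct $w,w'\in D$ with
\begin{equation}\label{eq:pair}
\mu(p_i,w)=\mu(p_i,w')=m_i\ \text{ for all }i<d,
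\qquad
\mu(p_d,w)=\mu(p_d,w').
\end{equation}
This formula can be evaluated in polynomial space.

For fixed $\sigma$, we can decide $\Psi$ in polynomial time. Search for $w$ and $w'$ simultaneously from left to right. A configuration records the position, the two states of the automaton, the letter counts of both prefixes, and whether the prefixes differ. There are at most $(k+1)^{2\sigma}$ choices for the counts, and hence polynomially many configurations.

The requirements that \eqref{eq:pair} places on green positions can be checked one position at a time. The rest can be checked from the final counts. Indeed, for $i<d$, the green positions of $m_i$ and the counts determine both markings. For $i=d$, two markings with the same green positions agree exactly when
\[
\min(|p_d|_a,|w|_a)=\min(|p_d|_a,|w'|_a)\quad\text{for every letter }a.
\]
So the existence of $w$ and $w'$ is a reachability question in a graph of polynomial size. The formula has $2d-1\le2\sigma-5$ quantifier blocks, which gives membership in $\Sig{2\sigma-5}$.

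For hardness, take a quantified CNF formula with $2d-1$ alternating blocks, the first and last of them existential. Deciding its truth is $\Sig{2d-1}$-complete for fixed $d$, and $\pspace$-complete when $d$ is unbounded~\cite{St,Wr}. View it as a clause game. The moves in $\cX_i$ are the sets of literals made true by the assignments to the $i$-th existential block, and $\cY_i$ is defined likewise for the $i$-th universal block. Coverer can win exactly when the formula is true. If $D$ is the dictionary of this game, then by Lemmas~\ref{lem:green} and~\ref{lem:game} the formula is true if and only if $W(\widehat D)\le d+1$. Here $\sigma=d+2$, so $2d-1=2\sigma-5$.

We must build a deterministic automaton for $D$ in polynomial time. There are polynomially many positions, which we order as follows:
\begin{enumerate}
\item the flag;
\item the positions $(\lambda_0,C,b)$ of the dummy literal;
\item the key positions $(i,\kappa,z)$, sorted by $i$ and then by $\kappa$, with complementary literals $z$ adjacent;
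\item the other clause positions, grouped by the variable of their literal.
\end{enumerate}
The automaton keeps track of the position and learns the filler from the flag. In the second part, a probe has no star, while a target has exactly one, which identifies $C$ and $b$. All other patterns are rejected.

For a probe, the filler must be $0$, and the third part must be one of $d|K|$ fixed strings, which identifies $i$ and $\kappa$. In the fourth part, the group of each variable in the $i$-th existential block must be one of the two strings given by its truth values. All other groups must have no star.

For a target, the automaton remembers the filler, $C$ and $b$, and enters level $i$ knowing $\kappa_i$. It checks that all stars on this level have second coordinate $\kappa_i$, and that exactly one of them has its third coordinate in $K$. That coordinate is stored as $\kappa_{i+1}$. For each variable in the $i$-th universal block, it checks that exactly one of its two literals is starred and that this literal is not in $C$. No other literal may be starred on this level. It then forgets $\kappa_i$. After level $d$ it checks that the filler is the type of $\kappa_{d+1}$. The fourth part is determined by the filler, $C$ and $b$.

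At each step the automaton stores a constant number of items, each from a set of polynomial size, so it can be built in polynomial time. To pass from $D$ to $\widehat D$, replace each transition on $a$ by a path spelling the block of $a$. Different blocks begin with different letters, so the automaton stays deterministic.
\end{proof}

\section{Open Problems}

Three questions remain about the role of the alphabet.

\begin{enumerate}
\item What is the best exponent of $N$ for a fixed alphabet? Under SETH, Theorem~\ref{thm:2} places it between $\sigma-2$ and $\sigma-1$ for $\sigma\ge4$.
\item Is the gap problem of Corollary~\ref{cor:gap} $\xslp$-hard for every $g$? Theorem~\ref{thm:1} gives this for $g(\ell)=\ell+1$.
\item Do the three theorems hold when every guess must be feasible? Our winning strategies use probes that have already been ruled out as the secret, so the reductions do not apply to that version of the game.
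\end{enumerate}

\end{document}
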